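\documentclass[a4paper,12pt]{amsart}
\usepackage{amssymb,amsfonts,amsthm,amsmath}
\usepackage{hyperref}
\usepackage{mathptmx}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\BB}{\mathfrak{B}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[Sharp comparison of energy distances]{Sharp comparison of energy distances on bounded subsets of a Hilbert space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Guella proved that Bernstein functions, and their higher order analogues, define energy distances on Hilbert spaces. We ask how large one such energy can be when another is at most $\eps$, for probabilities on a set of diameter one in an infinite dimensional Hilbert space. We assume that, near infinity, the representing measure of the second energy dominates both a power density and a multiple of the measure of the first. The answer as $\eps\to0$ is then given by an extremal problem for entire functions of exponential type $\sqrt{(8/\pi)\log(1/\eps)}$. For the kernels $\|x-y\|^{a}$ and $\|x-y\|^{b}$, $0<b<a\leq 2$, it is asymptotic to $\eps$ times the best comparison constant in dimension $(4/\pi)\log(1/\eps)$, so no dimension free linear inequality holds. We also find the sharp rates, with explicit constants, at which the energy distance controls the mean and the Laplace kernel controls the energy distance.
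\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

An energy distance compares two probabilities using only the distances between their sample points. For probabilities $P,Q$ on a real Hilbert space $\HH$ and $\mu=P-Q$, two families of such quantities are in common use:
\begin{enumerate}
\item[$(I)$] The power energies \cite{szekely}
$$
E_{a}(\mu):=-\int_{\HH}\int_{\HH}\|x-y\|^{a}d\mu(x)d\mu(y),\quad 0<a<2.
$$
With the appropriate sign they extend to larger $a$, provided that $P$ and $Q$ share enough moments \cite{mattner}.
\item[$(II)$] The squared maximum mean discrepancies of radial positive definite kernels \cite{sejdinovic}. The Laplace kernel gives
$$
L(\mu):=\int_{\HH}\int_{\HH}e^{-\|x-y\|}d\mu(x)d\mu(y).
$$
\end{enumerate}

Both are instances of the forms
$$
I_{\psi}(\mu):=\int_{\HH}\int_{\HH}\psi(\|x-y\|^{2})d\mu(x)d\mu(y)
$$
studied by Guella \cite{guella}, where $(-1)^{\ell}\psi^{(\ell)}$ is completely monotone and the moments of $\mu$ of degree less than $\ell$ vanish. By writing $I_{\psi}$ as an average of Gaussian forms, he proves that $I_{\psi}(\mu)=0$ only for $\mu=0$, unless $\psi$ is a polynomial \cite[Theorems 4.1 and 4.4]{guella}. In particular, $I_{\psi}(\mu)=0$ forces $I_{\phi}(\mu)=0$ for every other $\phi$. The dimension plays no role in his argument. It is therefore natural to ask whether, on bounded sets, this implication can be improved to a dimension free inequality.

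The earlier results that we know are of two kinds.

$\bullet$ In infinite dimension they concern definiteness. Besides \cite{guella}, see \cite{lyons} for $E_{1}$, \cite{ziegel} for radial positive definite kernels and \cite{henze} for the logarithmic kernel.

$\bullet$ On $\R^{d}$ there are quantitative comparisons, but they depend on $d$. See \cite{modeste} and \cite{hertrich} for comparisons with Wasserstein distances. On a ball of $\R^{d}$ one has $E_{a}\leq C_{d}E_{b}$ for $b<a$. After a Fourier transform, this is an embedding between weighted Paley--Wiener spaces, of the kind studied in \cite{carneiro}.

Our aim is to find the best dimension free inequality, together with examples that show it cannot be improved. Theorem \ref{main} reduces the problem to one real variable, under two conditions on the representing measures of $\phi$ and $\psi$. It has the following consequences. Here $\HH$ is infinite dimensional, $\eps\to0$, and the suprema run over $\mu=P-Q$ with $P$ and $Q$ carried by a common set of diameter at most one. For $0<b<a\leq2$,
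\begin{equation}\label{intro1}
\sup\{E_{a}(\mu):E_{b}(\mu)\leq\eps\}\sim k_{a,b}\Big(\frac{8}{\pi}\log\frac1\eps\Big)^{(a-b)/2}\eps ,
\end{equation}
where $k_{a,b}$ is an explicit multiple of the best constant on an interval. The factor that multiplies $\eps$ is asymptotic to the best constant on $\R^{d}$ for $d\sim(4/\pi)\log(1/\eps)$. For the vector means $v_{P}$ and $v_{Q}$ we obtain
\begin{equation}\label{intro2}
\sup\{\|v_{P}-v_{Q}\|^{2}:E_{1}(\mu)\leq\eps\}\sim\frac{\sqrt2}{\pi}\,\eps\sqrt{\log\frac1\eps},
\end{equation}
and for the Laplace kernel
\begin{equation}\label{intro3}
\sup\{E_{1}(\mu):L(\mu)\leq\eps\}=\eps\exp\Big[\Big(\frac32+o(1)\Big)\Big(\frac2\pi\log\frac1\eps\Big)^{1/3}\Big].
\end{equation}
In all three cases the lower bound comes from finitely supported measures.

Section \ref{Definitions} fixes the notation. Section \ref{Laplace} contains two approximation lemmas, which are the source of the constant $8/\pi$. The general comparison theorem is stated in Section \ref{Comparison} and applied in Section \ref{Examples}. All proofs are collected in Section \ref{Proofs}.

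\section{Definitions}\label{Definitions}

Throughout, $\HH$ is a real, separable, infinite dimensional Hilbert space and $\ell\geq1$ is an integer. Measures are real and Borel, and $\|\mu\|$ is the total variation norm.

We denote by $\BB_{\ell}(\HH)$ the set of measures $\mu$ on $\HH$ such that
\begin{enumerate}
\item[$(i)$] $\|\mu\|\leq2$ and the support of $\mu$ has diameter at most $1$;
\item[$(ii)$] $\int p\,d\mu=0$ for every continuous polynomial $p$ of degree less than $\ell$.
\end{enumerate}
These are the differences of two probabilities that live on a common set of diameter at most one and have the same moments of degree less than $\ell$. The set $\BB_{\ell}(\R^{d})$ is defined in the same way, and we regard $\R^{d}$ as a subspace of $\HH$.

As in \cite{guella}, $CM_{\ell}$ is the set of continuous functions $\psi:[0,\infty)\to\R$, smooth on $(0,\infty)$, for which $(-1)^{\ell}\psi^{(\ell)}$ is completely monotone. Up to additive constants, $CM_{1}$ consists of the negatives of the Bernstein functions. The \emph{representing measure} of $\psi\in CM_{\ell}$ is the nonnegative measure $\lambda_{\psi}$ on $[0,\infty)$ given by the first of the relations
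\begin{equation}\label{rep}
(-1)^{\ell}\psi^{(\ell)}(t)=\int_{[0,\infty)}e^{-rt}d\lambda_{\psi}(r),\qquad \int_{[0,\infty)}\min\{1,r^{-\ell}\}d\lambda_{\psi}(r)<\infty .
\end{equation}
The second one holds for every $\psi\in CM_{\ell}$, see \cite[Section 2]{guella}. For $\phi,\psi\in CM_{\ell}$, the object of this paper is the modulus
$$
\omega_{\phi,\psi}(\eps):=\sup\{I_{\phi}(\mu):\ \mu\in\BB_{\ell}(\HH),\ I_{\psi}(\mu)\leq\eps\}.
$$

We say that a function on $\R$ has \emph{type $\sigma$} if it extends to an entire function of exponential type at most $\sigma$. Besides the Paley--Wiener theorem, we use the following facts about a bounded function $f$ of type $\sigma$ \cite[Chapters 6, 7 and 11]{boas}:
\begin{enumerate}
\item[$(i)$] $|f(z)|\leq e^{\sigma|\im z|}\sup_{\R}|f|$ for every complex $z$;
\item[$(ii)$] (Bernstein's inequality) $\sup_{\R}|f'|\leq\sigma\sup_{\R}|f|$;
\item[$(iii)$] (Factorization) if $f\geq0$ on $\R$, then $f=|\Phi|^{2}$ on $\R$ for some $\Phi$ of type $\sigma/2$.
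\end{enumerate}

Let $\PP_{\sigma}$ be the cone of even, nonnegative Schwartz functions of type $\sigma$. For a nonnegative function $f$ put
$$
\Lambda_{\psi}(f):=\int_{[0,\infty)}f(\sqrt r)\,d\lambda_{\psi}(r),
$$
which is finite on $\PP_{\sigma}$ by Equation \ref{rep}. We define $K_{\phi,\psi}(\sigma)$ as the least constant for which
$$
\Lambda_{\phi}(f)\leq K_{\phi,\psi}(\sigma)\Lambda_{\psi}(f),\quad f\in\PP_{\sigma}.
$$
It is a nondecreasing function of $\sigma$.

\section{Laplace transforms and functions of exponential type}\label{Laplace}

We start from the Gaussian decomposition of \cite{guella}, in a form adapted to bounded sets.

\begin{lem}\label{profile}
Let $\mu\in\BB_{\ell}(\HH)$. There is a function $j:[0,1]\to[-4,4]$ whose Laplace transform $J_{\mu}(r):=\int_{0}^{1}e^{-rt}j(t)dt$ satisfies
$$
r^{\ell}J_{\mu}(r)=\int_{\HH}\int_{\HH}e^{-r\|x-y\|^{2}}d\mu(x)d\mu(y).
$$
Moreover, $J_{\mu}\geq0$ on $[0,\infty)$ and $I_{\psi}(\mu)=\int J_{\mu}\,d\lambda_{\psi}$ for every $\psi\in CM_{\ell}$.
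\end{lem}

By homogeneity, everything except the bound on $j$ remains true without the restriction $\|\mu\|\leq 2$.

So we need to understand Laplace transforms that are much smaller than the measure which defines them. The next lemma says that, in the variable $s=\sqrt r$, such a transform is close to a function of exponential type.

\begin{lem}\label{direct}
Let $0<\eta<T$ and $\theta>1$. There are $c,C>0$ with the following property. Let $M\geq1$, let $\nu$ be a measure on $[\eta,T]$ with $\|\nu\|\leq4$, and suppose that $g(s):=\int e^{-ts^{2}}d\nu(t)$ satisfies $\int_{\R}|g|\leq e^{-M}$. Then there is a bounded, even, real function $g_{0}$ of type $\sqrt{8\theta TM/\pi}$ such that
$$
\sup_{\R}|g-g_{0}|\leq Ce^{-(1+c)M}.
$$
\end{lem}

The Gaussian decay of the Fourier transform of $g$ would, by itself, give this with $4$ in place of $8/\pi$. The point of the smaller constant is that it has a converse.

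\begin{lem}\label{converse}
Let $\eta,T>0$ and $0<\theta<1$. There is $c>0$ such that the following holds for all large $M$. If $0<v_{0}\leq\sqrt{8\theta TM/\pi}$ and $q\in L^{1}[-v_{0},v_{0}]$ is real, then there is a finitely supported measure $\nu$ on $(0,T]$ with $\|\nu\|\leq e^{M}\|q\|_{1}$ and
$$
\sup_{r\geq0}\Big|\int e^{-rt}d\nu(t)-e^{-\eta r}\int_{-v_{0}}^{v_{0}}\cos(v\sqrt r)q(v)dv\Big|\leq e^{-cM}\|q\|_{1}.
$$
\end{lem}

Expressing the wave multiplier $\cos(v\sqrt r)$ through the heat multipliers $e^{-rt}$ is a familiar device in control theory \cite{ervedoza}. We only need an approximate expression, but we need its exact exponential cost.

\section{Comparison of the inner products defined by functions in \texorpdfstring{$CM_{\ell}$}{CM}}\label{Comparison}

For $0<\eps<1$ we write
$$
\sigma_{\eps}:=\sqrt{\frac8\pi\log\frac1\eps}.
$$

\begin{thm}\label{main}
Let $\phi,\psi\in CM_{\ell}$. Suppose that there are $r_{0}\geq1$ and $A,p>0$ such that, on the interval $(r_{0},\infty)$,
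\begin{equation}\label{hyp}
r^{-p}dr\leq A\,d\lambda_{\psi}(r)\qquad\text{and}\qquad d\lambda_{\phi}(r)\leq A\,d\lambda_{\psi}(r).
\end{equation}
Then $K:=K_{\phi,\psi}$ takes finite values. If $K$ is bounded, then $\omega_{\phi,\psi}(\eps)=O(\eps)$. If $K$ is unbounded, then for every $\delta\in(0,1)$ and all sufficiently small $\eps$
$$
(1-\delta)K\big((1-\delta)\sigma_{\eps}\big)\leq\frac{\omega_{\phi,\psi}(\eps)}{\eps}\leq(1+\delta)K\big((1+\delta)\sigma_{\eps}\big),
$$
and the lower bound holds even if only finitely supported measures are allowed.
\end{thm}

The first condition in Equation \ref{hyp} limits the smoothness of $\psi$ at the origin. It holds for the powers of the norm other than the even ones, and for the Laplace kernel. It fails for the Gaussian kernel, which the theorem does not cover in the role of $\psi$. The second condition says that $\phi$ is at least as smooth as $\psi$. Nothing is assumed about the two measures on $[0,r_{0}]$.

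The upper bound applies to the conditionally negative definite kernels of \cite{guella}. Let $\gamma:X\times X\to[0,1]$ be such a kernel on a Hausdorff space, continuous and zero on the diagonal. By \cite{schoenberg}, $\gamma$ is the pullback of the squared distance under a continuous map into a Hilbert space, and images of Radon measures have separable support. Hence, for $\phi,\psi\in CM_{1}$ and a difference $\mu$ of Radon probabilities on $X$,
$$
\int_{X}\int_{X}\psi(\gamma)\,d\mu\,d\mu\leq\eps\quad\Longrightarrow\quad\int_{X}\int_{X}\phi(\gamma)\,d\mu\,d\mu\leq\omega_{\phi,\psi}(\eps).
$$

\section{Powers of the norm and the Laplace kernel}\label{Examples}

For $a>0$ let $\psi_{a}(t):=(-1)^{\lceil a/2\rceil}t^{a/2}$ and $E_{a}:=I_{\psi_{a}}$. In subscripts we write $a$ for $\psi_{a}$. In both of the following cases $\psi_{a}\in CM_{\ell}$, and
\begin{equation}\label{powers}
d\lambda_{a}(r)=\frac{r^{\ell-1-a/2}}{|\Gamma(-a/2)|}dr\quad(a<2\ell,\ a\notin2\mathbb{N}),\qquad\lambda_{2\ell}=\ell!\,\delta_{0}.
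\end{equation}

\begin{cor}\label{corpowers}
Let $0<b<a$, with $b\notin2\mathbb{N}$, and let $\ell=\lceil a/2\rceil$. Then $k_{a,b}:=K_{a,b}(1)$ is finite and positive, and
$$
\omega_{a,b}(\eps)\sim k_{a,b}\Big(\frac8\pi\log\frac1\eps\Big)^{(a-b)/2}\eps,\quad\eps\to0.
$$
Moreover, $k_{2,1}=1/\sqrt\pi$.
\end{cor}

The case $\ell=1$ is Equation \ref{intro1}. Since $E_{2}(P-Q)=2\|v_{P}-v_{Q}\|^{2}$, Equation \ref{intro2} follows as well.

The opposite comparison is elementary. If $a<2\ell$, splitting the integral in Lemma \ref{profile} at $r=E_{a}(\mu)^{-2/a}$ and using $r^{\ell}J_{\mu}\leq4$ gives $E_{b}\leq CE_{a}^{b/a}$. Shrinking a fixed measure shows that this exponent is optimal.

We now compare Corollary \ref{corpowers} with the situation in finite dimension. Part $(i)$ below is a version of the reduction to dimension one in \cite{carneiro}, and we prove it for completeness.

\begin{thm}\label{finite}
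Let $a,b,\ell$ be as in Corollary \ref{corpowers} and let $d\geq 1$.
\begin{enumerate}
\item[$(i)$] The least constant $C_{d}$ such that $E_{a}\leq C_{d}E_{b}$ on $\BB_{\ell}(\R^{d})$ is
$$
C_{d}=k_{a,b}\,2^{a-b}\,\frac{\Gamma((d+a)/2)}{\Gamma((d+b)/2)}.
$$
\item[$(ii)$] For $0<\eps\leq1/2$, with implied constants that depend only on $a$ and $b$,
$$
\sup\{E_{a}(\mu):\mu\in\BB_{\ell}(\R^{d}),\ E_{b}(\mu)\leq\eps\}\asymp\eps\min\Big\{d,\log\frac1\eps\Big\}^{(a-b)/2}.
$$
\end{enumerate}
\end{thm}

Since $C_{d}\sim k_{a,b}(2d)^{(a-b)/2}$, Corollary \ref{corpowers} can be restated as
$$
\omega_{a,b}(\eps)\sim C_{d(\eps)}\,\eps,\qquad d(\eps):=\Big\lfloor\frac4\pi\log\frac1\eps\Big\rfloor .
$$

Our last example has $\ell=1$, $\phi(t)=-\sqrt t$ and $\psi(t)=e^{-\sqrt t}$, so that $I_{\phi}=E_{1}$ and $I_{\psi}=L$. The representing measures are
\begin{equation}\label{lapmeasures}
d\lambda_{\phi}(r)=\frac{dr}{2\sqrt{\pi r}},\qquad d\lambda_{\psi}(r)=e^{-1/(4r)}\frac{dr}{2\sqrt{\pi r}},
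\end{equation}
and therefore $L\leq E_{1}$. In the other direction, the loss exceeds every power of the logarithm.

\begin{thm}\label{laplace}
For $\ell=1$, $\phi(t)=-\sqrt t$ and $\psi(t)=e^{-\sqrt t}$,
$$
\log\frac{\omega_{\phi,\psi}(\eps)}{\eps}\sim\frac32\Big(\frac2\pi\log\frac1\eps\Big)^{1/3},\quad\eps\to0.
$$
\end{thm}

\section{Proofs}\label{Proofs}

\subsection{\textbf{Section \ref{Laplace}}}

\begin{proof}[\textbf{Proof of Lemma \ref{profile}}]
Let $\rho$ be the image of $\mu\times\mu$ under $\|x-y\|^{2}$. It is a measure on $[0,1]$ with $\|\rho\|\leq4$. For $k<\ell$, each term in the expansion of $(\|x\|^{2}+\|y\|^{2}-2\langle x,y\rangle)^{k}$ has degree less than $\ell$ in $x$ or in $y$. Hence $\int t^{k}d\rho(t)=0$. Put
$$
j(t):=\frac{(-1)^{\ell}}{(\ell-1)!}\int_{(t,1]}(\tau-t)^{\ell-1}d\rho(\tau).
$$
Then $|j|\leq4$, and Taylor's formula with integral remainder gives
$$
\int F\,d\rho=\int_{0}^{1}(-1)^{\ell}F^{(\ell)}(t)j(t)dt,\quad F\in C^{\ell}[0,1].
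$$
The choice $F(t)=e^{-rt}$ proves the first identity. Since the Gaussian kernel is positive definite, $J_{\mu}\geq0$. The choice $F(t)=\psi(t+\eta)$, $\eta>0$, gives
$$
\int\psi(t+\eta)d\rho(t)=\int e^{-\eta r}J_{\mu}(r)d\lambda_{\psi}(r).
$$
Let $\eta\to0$, using uniform convergence on the left and monotone convergence on the right.
\end{proof}

We use the maximum principle in its extended form \cite[Section 3.6]{ransford}. Suppose that a subharmonic function is bounded above on a plane domain whose boundary contains a segment. If its upper limit is at most $m$ at all but finitely many boundary points, then it is at most $m$ everywhere.

Both approximation lemmas rest on the domain $D:=\{\re z>0\}\setminus(0,1]$ and on the harmonic function
$$
u(z):=\frac2\pi\re\arcsin\frac1z,\quad z\in D.
$$
The map $\arcsin(1/z)$ sends $D$ onto the strip $0<\re\zeta<\pi/2$. Thus $0<u<1$, with boundary values $1$ on $(0,1]$ and $0$ on the imaginary axis minus the origin. Setting $u=1$ on $(0,1]$ makes $u$ continuous and positive on the open right half-plane.

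\begin{proof}[\textbf{Proof of Lemma \ref{direct}}]
Consider the entire function
$$
H(w):=\int(4\pi t)^{-1/2}e^{-w/(4t)}d\nu(t),\quad\text{for which}\quad g(s)=\int_{\R}H(v^{2})\cos(sv)dv .
$$
By Fourier inversion, $|H(w)|\leq e^{-M}$ for $w\geq0$. From the definition, $|H(w)|\leq C_{0}e^{-\re w/(4T)}$ for $\re w\geq0$, where $C_{0}\geq1$ depends only on $\eta$.

Put $w_{0}:=8TM/\pi$, so that $w_{0}/(4T)=2M/\pi$. Take the branch of $\sqrt{z^{2}-1}$ on $D$ for which $\sqrt{z^{2}-1}-z$ is bounded. Its boundary values are purely imaginary. The function
$$
z\in D\to\log|H(w_{0}z)|+Mu(z)+\frac{2M}{\pi}\re\sqrt{z^{2}-1}
$$
is subharmonic and bounded above. Its upper limit is at most $0$ on $(0,1]$, and at most $\log C_{0}$ on the imaginary axis minus the origin. So it is at most $\log C_{0}$ on $D$.

For real $x>1$, differentiation shows that
$$
\arcsin\frac1x+\sqrt{x^{2}-1}=\frac\pi2+\int_{1}^{x}\sqrt{1-y^{-2}}\,dy .
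$$
For $x\geq\theta$ the last integral is at least $\pi cx$, where $c=c(\theta)>0$. Consequently
$$
|H(w_{0}x)|\leq C_{0}e^{-M-2cMx},\quad x\geq\theta .
$$
Define $g_{0}(s):=\int_{v^{2}\leq\theta w_{0}}H(v^{2})\cos(sv)dv$. This function is bounded, even, real and of type $\sqrt{\theta w_{0}}$, and
$$
|g-g_{0}|\leq2C_{0}e^{-M}\sqrt{w_{0}}\int_{1}^{\infty}e^{-2cMy^{2}}dy\leq Ce^{-(1+c)M}.
$$
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{converse}}]
We may assume that $\|q\|_{1}=1$. Let $F_{0}\in C_{0}[0,\infty)$ be the function to be approximated, and note that $|F_{0}|\leq1$. The Laplace transforms of the admissible measures $\nu$ form a convex subset of $C_{0}[0,\infty)$. By the Hahn--Banach theorem, the distance from $F_{0}$ to this set is
$$
\sup_{\|\chi\|\leq1}\Big(\int F_{0}\,d\chi-e^{M}\sup_{0<t\leq T}|U_{\chi}(t)|\Big),\qquad U_{\chi}(t):=\int e^{-rt}d\chi(r),
$$
where $\chi$ runs over measures on $[0,\infty)$. The expression in parentheses is negative unless $|U_{\chi}|\leq e^{-M}$ on $(0,T]$. It is therefore enough to show that, for such $\chi$,
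\begin{equation}\label{dual}
\Big|\int e^{-\eta r}\cos(v\sqrt r)d\chi(r)\Big|\leq C(1+M)e^{-2cM},\quad|v|\leq v_{0},
\end{equation}
with $c,C>0$ depending only on $\eta,T,\theta$.

The function $U_{\chi}$ is holomorphic and bounded by $1$ on the right half-plane. The maximum principle on $D$ gives
\begin{equation}\label{twoconst}
|U_{\chi}(t)|\leq e^{-Mu(t/T)},\quad\re t>0.
\end{equation}
Next, let
$$
B(x):=\sum_{k=0}^{\infty}\frac{k!}{(2k)!}x^{k}=1+\frac x2\int_{0}^{1}e^{x(1-y^{2})/4}dy .
$$
The second expression follows from $\int_{0}^{1}(1-y^{2})^{k}dy=4^{k}(k!)^{2}/(2k+1)!$. It shows that
\begin{equation}\label{Bbound}
|B(x)|\leq(1+|x|)e^{\max\{\re x,0\}/4}.
\end{equation}
For $R>\eta$ let $\mathcal{C}$ be the boundary of $\{|z|<R,\ \re z>-\eta/2\}$. The residue of $e^{-rz}B(v^{2}/z)/z$ at the origin is $\cos(v\sqrt r)$. By Fubini's theorem,
\begin{equation}\label{contour}
\int e^{-\eta r}\cos(v\sqrt r)d\chi(r)=\frac{1}{2\pi i}\oint_{\mathcal{C}}U_{\chi}(z+\eta)B(v^{2}/z)\frac{dz}{z}.
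\end{equation}

We claim that, if $R=R(\eta,T,\theta)$ is large enough, then
\begin{equation}\label{gap}
u\Big(\frac{z+\eta}{T}\Big)-\frac{2\theta T}{\pi}\max\Big\{\re\frac1z,0\Big\}>0,\quad z\in\mathcal{C}.
\end{equation}
This is clear when $\re z\leq0$. When $\re z>0$ we have $|z|=R$, and so
$$
\re\frac{1}{z+\eta}\geq\frac{R^{2}}{(R+\eta)^{2}}\re\frac1z .
$$
The real part of $\arcsin$ vanishes on the imaginary axis. Integrating its derivative along a horizontal segment, we get $\re\arcsin\zeta=(1+O(|\zeta|^{2}))\re\zeta$ as $\zeta\to0$. Since $\theta<1$, the claim follows by taking $\zeta=T/(z+\eta)$.

By compactness, the left hand side of Equation \ref{gap} is at least some $2c>0$ on $\mathcal{C}$. As $v^{2}/4\leq2\theta TM/\pi$, Equations \ref{twoconst} and \ref{Bbound} bound the integrand in Equation \ref{contour} by $C(1+M)e^{-2cM}$. This proves Equation \ref{dual}.
\end{proof}

\subsection{\textbf{Section \ref{Comparison}}}

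From now on, $V$ is the Fourier transform of a fixed smooth, even probability density supported in $[-1/2,1/2]$. It is a real, even Schwartz function of type $1/2$, with $|V|\leq V(0)=1$. For $0<\eta\leq1$ we write $V_{\eta}(s):=V(\eta s)$ and
$$
\kappa_{\eta}:=\min_{0\leq r\leq r_{0}}e^{-(\ell+3)\eta r}V_{\eta}(\sqrt r)^{2}.
$$
Note that $\kappa_{\eta}\to1$ as $\eta\to0$.

The following standard estimate lets us cross the interval $[0,r_{0}]$, on which Equation \ref{hyp} gives no information.

\begin{lem}\label{propagation}
For every $h\geq1$ there is $B_{h}\geq1$ with the following property. If $W$ is a closed interval of length $h$, $W'\subset W$ is an interval of length $1$, $m\geq1$ and $F\in C^{m}(W)$, then
$$
\sup_{W}|F|\leq B_{h}^{m}\Big(\int_{W'}|F|+\frac{1}{m!}\sup_{W}|F^{(m)}|\Big).
$$
\end{lem}

\begin{proof}
A Taylor polynomial $F_{m}$ of degree less than $m$ satisfies $|F-F_{m}|\leq h^{m}\sup_{W}|F^{(m)}|/m!$ on $W$. The Legendre polynomial of degree $k$ of the interval $W'$ is bounded by $1$ on $W'$ and by $(4h)^{k}$ on $W$. Expanding $F_{m}$ in these polynomials gives $\sup_{W}|F_{m}|\leq m^{2}(4h)^{m}\int_{W'}|F_{m}|$. The triangle inequality concludes the proof.
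\end{proof}

We call $f\in\PP_{\sigma}$ \emph{elementary} if $f(s)=s^{2i}G(s)^{2}$, where $i\in\{0,1\}$ and $G$ is a real, even Schwartz function of type $\sigma/2$.

\begin{lem}\label{elementary}
Every $f\in\PP_{\sigma}$ is a sum of four elementary functions. In particular, $K_{\phi,\psi}(\sigma)$ can be computed on elementary functions.

Suppose that Equation \ref{hyp} holds, that $0<\eta\leq1$, and that $f=s^{2i}G^{2}\in\PP_{\sigma}$ is elementary with $\Lambda_{\psi}(f)=1$. Then
$$
G(s)V_{\eta}(s)=\int_{-v_{0}}^{v_{0}}\cos(vs)q(v)dv,\qquad v_{0}=\frac{\sigma+1}{2},\qquad\|q\|_{1}\leq e^{C(1+\sigma)},
$$
where $q$ is real and $C$ is independent of $f$ and $\sigma$.
\end{lem}

\begin{proof}
Factor $f=|\Phi|^{2}$, and let $\Phi_{e}$ and $\Phi_{o}$ be the even and odd parts of $\Phi$. Since $f$ is even, $f=|\Phi_{e}|^{2}+|\Phi_{o}|^{2}$. The real and imaginary parts of $\Phi_{e}(s)$ and of $\Phi_{o}(s)/s$ are even, of type $\sigma/2$ and rapidly decreasing. By the Paley--Wiener theorem they are Schwartz functions. This proves the first assertion.

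Let $G_{1}:=GV_{\eta}$, which has type $v_{0}$. By the rapid decay of $V_{\eta}$ and the first condition in Equation \ref{hyp},
$$
\int_{|s|>\sqrt{r_{0}}}G_{1}(s)^{2}ds\leq C\int_{r_{0}}^{\infty}f(\sqrt r)r^{-p}dr\leq CA.
$$
Put $h=\sqrt{r_{0}}+1$. For each $s\geq0$ apply Lemma \ref{propagation} with $W=[s,s+h]$ and $W'=[s+h-1,s+h]$. Together with Bernstein's inequality, this gives
$$
\sup_{\R}|G_{1}|\leq B_{h}^{m}\sqrt{CA}+\frac{(B_{h}v_{0})^{m}}{m!}\sup_{\R}|G_{1}|.
$$
For $m=\lceil2eB_{h}v_{0}\rceil$ the last fraction is at most $1/2$. Hence $\sup|G_{1}|$, and then also $\|G_{1}\|_{L^{2}(\R)}$, is at most $e^{C(1+\sigma)}$. The inverse Fourier transform $q$ of $G_{1}$ is real, even and supported in $[-v_{0},v_{0}]$. The bound on $\|q\|_{1}$ follows from Plancherel's theorem and the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{main}}]
By Equation \ref{hyp}, $\Lambda_{\psi}(f)>0$ for every nonzero $f\in\PP_{\sigma}$. Let $f$ be elementary with $\Lambda_{\psi}(f)=1$, and take $\eta$ with $\kappa_{\eta}>0$. Lemma \ref{elementary} gives
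$$
\Lambda_{\phi}(f)\leq A+\lambda_{\phi}([0,r_{0}])\,r_{0}\,\kappa_{\eta}^{-1}e^{2C(1+\sigma)},
$$
so $K(\sigma)$ is finite.

In the rest of the proof, $N:=\log(1/\eps)$ and $\eta>0$ is small and fixed. The symbol $o(1)$ refers to $\eps\to0$. Constants may depend on $\eta$, $\phi$ and $\psi$.

\emph{The upper bound.} Let $\mu\in\BB_{\ell}(\HH)$ satisfy $I_{\psi}(\mu)\leq\eps$, and put $g(s):=e^{-\eta s^{2}}J_{\mu}(s^{2})\geq0$. By Lemma \ref{profile} and Equation \ref{hyp},
$$
\int_{|s|>\sqrt{r_{0}}}g(s)ds\leq C\eps,\qquad\int_{r_{0}}^{r_{0}+1}J_{\mu}(r)dr\leq C\eps .
$$
All derivatives of $J_{\mu}$ are bounded by $4$ on $[0,\infty)$. Apply Lemma \ref{propagation} on $[0,r_{0}+1]$, with $m$ the least integer such that $m!\geq1/\eps$. As $m=o(N)$, we get $J_{\mu}\leq\eps^{1-o(1)}$ on this interval. Thus $\int_{\R}g\leq e^{-M}$, where $M\leq N$ is independent of $\mu$ and $M=(1-o(1))N$.

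The function $g$ has the form required in Lemma \ref{direct}, with $d\nu(t)=j(t-\eta)dt$ and $T=1+\eta$. We take $\theta=1+\eta$, and obtain $g_{0}$ of type $(1+\eta)\sigma_{\eps}$ with
$$
|g-g_{0}|\leq\beta:=Ce^{-(1+c)M}=o(\eps).
$$
Let $\sigma:=(1+\eta)\sigma_{\eps}+1$ and $f:=(g_{0}+\beta)V_{\eta}^{2}$. Then
$$
0\leq gV_{\eta}^{2}\leq f\leq(g+2\beta)V_{\eta}^{2},
$$
and $f\in\PP_{\sigma}$. The upper estimate for $f$ gives
$$
\Lambda_{\psi}(f)\leq I_{\psi}(\mu)+2\beta\Lambda_{\psi}(V_{\eta}^{2})\leq(1+o(1))\eps .
$$
The lower estimate and the second condition in Equation \ref{hyp} give
$$
\Lambda_{\phi}(f)\geq \kappa_{\eta}\int_{[0,r_{0}]}J_{\mu}\,d\lambda_{\phi}\geq \kappa_{\eta}\big(I_{\phi}(\mu)-A\eps\big).
$$
Therefore
$$
\frac{\omega_{\phi,\psi}(\eps)}{\eps}\leq A+\frac{1+o(1)}{\kappa_{\eta}}K\big((1+\eta)\sigma_{\eps}+1\big).
$$
This settles the case in which $K$ is bounded. If $K$ is unbounded it tends to infinity, and the stated upper bound follows by choosing $\eta$ small in terms of $\delta$.

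\emph{The lower bound.} Let $K$ be unbounded and $\sigma:=(1-\delta)\sigma_{\eps}$. Choose an elementary function $f=s^{2i}G^{2}\in\PP_{\sigma}$ with
$$
\Lambda_{\psi}(f)=1,\qquad\Lambda_{\phi}(f)\geq K(\sigma)-1.
$$
Let $q$ and $v_{0}$ be given by Lemma \ref{elementary}. Then $\|q\|_{1}\leq e^{o(N)}$ and $v_{0}^{2}=((1-\delta)^{2}+o(1))2N/\pi$. Take $\eta$ so small that $(\ell+2)\eta<\delta$, and put
$$
T:=\frac{1-(\ell+1)\eta}{2},\qquad M:=\frac{(1-\eta)N}{2},\qquad\theta:=1-\delta .
$$
Since $8TM/\pi\geq(1-(\ell+2)\eta)2N/\pi$, we have $v_{0}^{2}\leq8\theta TM/\pi$ for small $\eps$. Lemma \ref{converse} provides a finitely supported measure $\nu$ on $(0,T]$, with Laplace transform $F$, such that
\begin{equation}\label{nu}
\|\nu\|\leq e^{M+o(N)}=o(\eps^{-1/2}),\qquad\sup_{r\geq0}\big|F(r)-e^{-\eta r}G(\sqrt r)V_{\eta}(\sqrt r)\big|=o(1).
\end{equation}

We spread $\nu$ over many orthogonal rays, a device familiar from proofs of Schoenberg's theorem on radial kernels (compare \cite{ressel}). Let $e_{1},\ldots,e_{m}$ be the standard basis of $\R^{m}$ and
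$$
\alpha_{m}:=\frac1m\sum_{k=1}^{m}\sum_{t}\nu(\{t\})\,\delta_{\sqrt t\,e_{k}}.
$$
For $k\neq k'$ we have $\|\sqrt t\,e_{k}-\sqrt{t'}e_{k'}\|^{2}=t+t'$. Hence
$$
\Big|\int\!\!\int e^{-r\|x-y\|^{2}}d\alpha_{m}(x)d\alpha_{m}(y)-F(r)^{2}\Big|\leq\frac{2\|\nu\|^{2}}{m},\quad r\geq0.
$$
Let $\tau:=(2\eta)^{-1/2}(\delta_{0}-\delta_{\sqrt\eta})$, a measure on $\R$, and define the product measure
$$
\mu_{m}:=\alpha_{m}\otimes\tau^{\otimes(\ell+i)}\quad\text{on }\R^{m+\ell+i}.
$$
Its support is finite and has squared diameter at most $2T+(\ell+1)\eta=1$. It annihilates every monomial of degree less than $\ell$, because such a monomial omits one of the last $\ell+i$ variables. Also $\|\mu_{m}\|\leq C\|\nu\|$, with $C$ independent of $m$.

The Gaussian double integral is multiplicative on product measures, and for $\tau$ it equals $(1-e^{-\eta r})/\eta$. So
$$
J_{\mu_{m}}(r)=w(r)\big(F(r)^{2}+O(\|\nu\|^{2}/m)\big),\qquad w(r):=r^{-\ell}\Big(\frac{1-e^{-\eta r}}{\eta}\Big)^{\ell+i},
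$$
where $w$ is extended to $r=0$ by continuity. The function $w$ is integrable for $\lambda_{\phi}$ and $\lambda_{\psi}$ by Equation \ref{rep}, and
$$
r^{i}e^{-(\ell+1)\eta r}\leq w(r)\leq r^{i}.
$$
Take $m\geq1/\eps$, so that $\|\nu\|^{2}/m=o(1)$. We now use Lemma \ref{profile}, Equation \ref{nu}, and the triangle inequality in $L^{2}(w\,d\lambda_{\psi})$ and in $L^{2}(w\,d\lambda_{\phi})$. They give
\begin{align*}
I_{\psi}(\mu_{m})^{1/2}&\leq\Lambda_{\psi}(f)^{1/2}+o(1)=1+o(1),\\
I_{\phi}(\mu_{m})^{1/2}&\geq\Big(\kappa_{\eta}\int_{[0,r_{0}]}f(\sqrt r)d\lambda_{\phi}(r)\Big)^{1/2}-o(1)\\
&\geq\big(\kappa_{\eta}(K(\sigma)-1-A)\big)^{1/2}-o(1).
\end{align*}

Finally, let $\mu:=\sqrt{(1-\eta)\eps}\,\mu_{m}$. By Equation \ref{nu}, $\|\mu\|=o(1)$. For small $\eps$ we thus have $\mu\in\BB_{\ell}(\HH)$ and $I_{\psi}(\mu)\leq\eps$. Since $K(\sigma)\to\infty$,
$$
I_{\phi}(\mu)\geq\big((1-\eta)\kappa_{\eta}-o(1)\big)K(\sigma)\,\eps .
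$$
It remains to take $\eta$ so small that $(1-\eta)\kappa_{\eta}>1-\delta$.
\end{proof}

\subsection{\textbf{Section \ref{Examples}}}

\begin{proof}[\textbf{Proof of Corollary \ref{corpowers}}]
By Equation \ref{powers}, the conditions in Equation \ref{hyp} hold with $r_{0}=1$. So $k_{a,b}$ is finite, and the choice $f=V^{2}$ shows that it is positive. Equation \ref{powers} also gives
\begin{equation}\label{homog}
\Lambda_{a}(f(\sigma\,\cdot))=\sigma^{a-2\ell}\Lambda_{a}(f),\quad\sigma>0,
\end{equation}
and the same with $b$ in place of $a$. Hence $K_{a,b}(\sigma)=k_{a,b}\sigma^{a-b}$, and the asymptotic formula follows from Theorem \ref{main}.

For $a=2$ and $b=1$ we have $\Lambda_{2}(f)=f(0)$ and $\Lambda_{1}(f)=(2\sqrt\pi)^{-1}\int_{\R}f$. By Lemma \ref{elementary} it is enough to consider $f=G^{2}$, where $\widehat G$ is supported in $[-1/2,1/2]$. The Cauchy--Schwarz inequality and Plancherel's theorem give $G(0)^{2}\leq(2\pi)^{-1}\int_{\R}G^{2}$. Equality is approached when $\widehat G$ tends to the indicator function of the interval. Thus $k_{2,1}=2\sqrt\pi/(2\pi)=1/\sqrt\pi$.
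\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{finite}}]
$(i)$ Let $\mu\in\BB_{\ell}(\R^{d})$. Define $f$ by letting $s^{2\ell}f(s)$ be the mean of $|\widehat\mu(s\xi)|^{2}$ over the unit vectors $\xi$. The Fourier transform $\widehat\mu$ vanishes to order $\ell$ at the origin, and
$$
|\widehat\mu(s\xi)|^{2}=\int\!\!\int\cos(s\langle\xi,x-y\rangle)d\mu(x)d\mu(y).
$$
So $f$ is even, nonnegative, bounded and of type $1$.

Let $Z$ be a standard Gaussian vector in $\R^{d}$ and $Y:=\sqrt2\|Z\|$. Then $r^{\ell}J_{\mu}(r)=\mathbb{E}|\widehat\mu(\sqrt{2r}Z)|^{2}$, that is, $J_{\mu}(r)=\mathbb{E}[Y^{2\ell}f(Y\sqrt r)]$. Lemma \ref{profile} and Equation \ref{homog} give
\begin{equation}\label{slice}
E_{a}(\mu)=\mathbb{E}[Y^{a}]\,\Lambda_{a}(f)=2^{a}\frac{\Gamma((d+a)/2)}{\Gamma(d/2)}\Lambda_{a}(f),
\end{equation}
and the same with $b$ in place of $a$. Since $fV_{\eta}^{2}\in\PP_{1+\eta}$, we have $\Lambda_{a}(fV_{\eta}^{2})\leq k_{a,b}(1+\eta)^{a-b}\Lambda_{b}(f)$. Letting $\eta\to0$, Fatou's lemma gives $\Lambda_{a}(f)\leq k_{a,b}\Lambda_{b}(f)$. This proves the inequality with the stated constant.

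Conversely, let $s^{2i}G^{2}\in\PP_{1}$ be elementary. By the Paley--Wiener theorem, $G(\|\xi\|)$ is the Fourier transform of a real smooth function $h_{G}$ supported in the ball of radius $1/2$. Let $\mu$ have density $\partial_{1}^{\ell+i}h_{G}$. A positive multiple of $\mu$ belongs to $\BB_{\ell}(\R^{d})$, and the associated function $f$ is a positive multiple of $s^{2i}G^{2}$. By Lemma \ref{elementary} and Equation \ref{slice}, the constant is optimal.

$(ii)$ The upper bound follows from $(i)$, Corollary \ref{corpowers} and the trivial bound $E_{a}\leq4$. For the lower bound we use the previous construction with $i=0$ and
$$
G(s):=V(s/2)\Big(\frac{\sin(s/(4d))}{s/(4d)}\Big)^{d}.
$$
We have $|G(s)|\leq|V(s/2)|$, and $G(s)\to V(s/2)$ as $d\to\infty$. So $\Lambda_{a}(G^{2})$ and $\Lambda_{b}(G^{2})$ lie between positive constants independent of $d$. The mean of $\xi_{1}^{2\ell}$ over the unit sphere is at least $d^{-\ell}$. Equation \ref{slice} then gives
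$$
E_{a}(\mu)\geq c\,d^{(a-b)/2}E_{b}(\mu),\qquad E_{b}(\mu)\geq c\,d^{-\ell}.
$$

Let $\Omega_{d}\leq(2\pi e/d)^{d/2}$ be the volume of the unit ball. The density of $\mu$ is bounded by $\int|\widehat\mu|$, and $|G(s)|\leq|V(s/2)|(4d/s)^{d-1}$ for $s>0$. Hence
$$
\|\mu\|\leq d\,\Omega_{d}^{2}\,(4d)^{d-1}\int_{0}^{\infty}s^{\ell}|V(s/2)|ds\leq C^{d}.
$$
It follows that $E_{b}(\mu)\geq e^{-C'd}\|\mu\|^{2}$, where $C'>0$ depends only on $a$ and $b$. If $\eps\leq e^{-C'd}$, the positive multiple of $\mu$ with $E_{b}=\eps$ belongs to $\BB_{\ell}(\R^{d})$ and has $E_{a}\geq c\,d^{(a-b)/2}\eps$.

For general $\eps\leq e^{-C'}$, use this example in a subspace of dimension $\min\{d,\lfloor\log(1/\eps)/C'\rfloor\}$. For $\eps>e^{-C'}$, use the example on a line with $E_{b}=e^{-C'}$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{laplace}}]
The measures in Equation \ref{lapmeasures} satisfy Equation \ref{hyp}. Put $S:=(\sigma^{2}/4)^{1/3}$. The substitution $\sqrt r=(4\sigma)^{-1/3}x$ gives
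$$
K_{\phi,\psi}(\sigma)=\sup_{0\neq f\in\PP_{S}}\frac{\int_{\R}f(x)dx}{\int_{\R}f(x)e^{-S/x^{2}}dx}.
$$
For $\sigma=\sigma_{\eps}$ we have $S=((2/\pi)\log(1/\eps))^{1/3}$. By Theorem \ref{main}, it is enough to show that the supremum is $e^{(3/2+o(1))S}$ as $S\to\infty$.

Let $S\geq2$, and normalize $f\in\PP_{S}$ so that the denominator is $1$. Then $\int_{|x|\geq1}f\leq e^{S}$. The function
$$
f_{1}(z):=\int_{-1/S}^{1/S}f(z+t)dt
$$
is bounded on $\R$ and has type $S$. For real $x$ with $|x|\geq1$,
$$
0\leq f_{1}(x)\leq e^{S/(|x|-1/S)^{2}}\leq e^{16+S/x^{2}}.
$$
On the plane slit along $(-\infty,-1]\cup[1,\infty)$, let $y(z):=\sqrt{1-z^{2}}$ with $\re y>0$, and let
$$
U(z):=\re\Big(y(z)+\frac{1}{1+y(z)}\Big).
$$
This function is harmonic and has boundary values $1/x^{2}$ on the slits. It satisfies $U(z)\geq\re y(z)\geq|\im z|$. So $\log|f_{1}|-SU$ is bounded above, and by the maximum principle it is at most $16$. On $[-1,1]$ we have $0\leq y\leq1$, and hence $U\leq3/2$. Covering $[-1,1]$ by intervals of length $2/S$ centered in it, we obtain
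$$
\int_{\R}f\leq e^{S}+(S+1)e^{16+3S/2}.
$$

For the lower bound, consider the probability density $3t^{-4}$ on $[1,\infty)$. Its mean is $3/2$, and for $x\neq0$
$$
\int_{1}^{\infty}\sqrt{(t^{2}-x^{2})_{+}}\;3t^{-4}dt\leq\int_{|x|}^{\infty}\sqrt{t^{2}-x^{2}}\;3t^{-4}dt=\frac{1}{x^{2}}.
$$
Fix $\delta>0$. By rounding $t$ down to a suitable finite set, we obtain points $t_{1},\ldots,t_{n}\geq1$ and probabilities $p_{1},\ldots,p_{n}$, independent of $S$, such that
$$
\sum_{k=1}^{n}p_{k}t_{k}\geq\frac32-\delta,\qquad\sum_{k=1}^{n}p_{k}\sqrt{(t_{k}^{2}-x^{2})_{+}}\leq\frac{1}{x^{2}}.
$$
The function
$$
f(x):=V(x)^{2}\prod_{k=1}^{n}\cos^{2}\Big(\frac{(S-1)p_{k}}{2}\sqrt{x^{2}-t_{k}^{2}}\Big)
$$
belongs to $\PP_{S}$ and satisfies $f(x)\leq V(x)^{2}e^{S/x^{2}}$. So the denominator is at most $\int_{\R}V^{2}$. On the other hand, Fourier inversion gives $f(0)\leq(S/\pi)\int_{\R}f$, and therefore
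$$
\int_{\R}f\geq\frac{\pi}{S}\,4^{-n}e^{(S-1)(3/2-\delta)}.
$$
Since $\delta$ is arbitrary, the proof is complete.
\end{proof}

\end{document}
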